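\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pareto Efficient Coarse Correlated Implementation by Finite Mechanisms: Ultimatums and the Limits of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which finite mechanisms without transfers are approximately Pareto efficient in \emph{all} coarse correlated equilibria, the long-run outcomes of no-regret learning. The players have arbitrary von Neumann--Morgenstern utilities over $n$ alternatives, and both outcomes and Pareto improvements may be lotteries. For two players with strict preferences and $n\geq 3$ we give an exact characterization. An efficient solution is virtually implementable if and only if it is an \emph{ultimatum}: one fixed player obtains his best lottery among those that give the other a reservation level, which depends on her own utility alone. Consequently, every anonymous two-player mechanism with $n\geq3$ has, at some utility profile, a coarse correlated equilibrium that misses the Pareto frontier by a universal constant. For any number $m\geq 2$ of players and $n\geq m^2+m+1$, we prove the same for anonymous and neutral mechanisms, with a constant that depends on $m$.
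\end{abstract}

\section{Introduction}

A group has to choose a lottery over finitely many alternatives. There is no money, and the designer does not know the utilities. Can the designer treat the players equally and still be sure of an efficient outcome? For two players, Babichenko and Schulman~\cite{BS} gave a positive answer. They found an anonymous variant of approval voting that always has a pure Nash equilibrium, and all of whose pure Nash equilibria are close to the Pareto frontier. They went on to ask about other solution concepts and about more players.

Their guarantee presumes that the players coordinate on a pure equilibrium. A common way to drop this presumption is to assume only that play is repeated and that nobody regrets, in the long run, not having used some fixed message throughout. The limits of such play are the \emph{coarse correlated equilibria} (CCE). We therefore look for a finite mechanism, simple or not, with two properties:
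\begin{itemize}
\item[(a)] At every utility profile, every CCE is close to the Pareto frontier.
\item[(b)] The players are treated symmetrically.
\end{itemize}

Property (a) does not force a dictatorship. One player can make a take-it-or-leave-it offer, with the uniform lottery as the fallback. A small perturbation of this game satisfies (a) and protects the responder, although the proposer collects the whole surplus.

Our main result is that there is essentially no other way to achieve (a). For two players with strict preferences over at least three alternatives, the efficient solutions that finite mechanisms can virtually implement in CCE are exactly the ultimatums (Theorem~\ref{thm:main}). The designer may choose the proposer, and may choose how the responder's reservation level is computed from her utility. There is no further freedom. In particular (a) and (b) are incompatible, by a margin that depends neither on the size of the mechanism nor on the number of alternatives (Corollary~\ref{cor:anon}). This rules out, for instance, the Nash and the Kalai--Smorodinsky solutions with the uniform lottery as the disagreement outcome.

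Many two-player impossibilities in implementation theory disappear when a third player is added. The conflict between efficiency and symmetry remains. For every number $m\geq2$ of players and at least $m^2+m+1$ alternatives, (a) fails for all mechanisms that are symmetric both in the players and in the alternatives (Theorem~\ref{thm:many}).

Section~\ref{sec:rl} reviews earlier work. Section~\ref{sec:two} contains the model and the two-player characterization. Section~\ref{sec:many} treats any number of players, and Section~\ref{sec:dis} discusses extensions and open questions.

\subsection{Related Literature}\label{sec:rl}

\subsubsection{Implementation Theory}

With two players, unrestricted preferences and deterministic outcomes, an efficient Nash implementable rule is dictatorial~\cite{HS,Ma}. Lotteries provide several ways out. The closest to our setting are the approval mechanisms of~\cite{BS} and of N\'u\~nez and Laslier~\cite{NL}, and the veto mechanisms of Laslier, N\'u\~nez and Sanver~\cite{LNS}. The last paper characterizes the efficient rules that are Nash implementable when lotteries are used only off equilibrium. Exact Nash implementation of symmetric bargaining solutions is obstructed by Maskin monotonicity~\cite{Va}, but \emph{virtual} implementation removes that obstruction~\cite{AS}. Indeed, with three or more players, finitely many states and a mild domain restriction, finite mechanisms virtually implement every social choice function in iteratively undominated strategies~\cite{AM}, and hence in correlated equilibrium. Banerjee, Chen and Sun~\cite{BCS}, motivated by learning, use transfers to implement Maskin monotonic functions exactly in correlated equilibrium.

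Our results show that for CCE, on the full domain of utilities, an impossibility in the spirit of~\cite{HS} survives both lotteries and approximation.

\subsubsection{Coarse Correlated Equilibria}

The concept is due to Moulin and Vial~\cite{MV}. Welfare guarantees for all CCE of a given game are the subject of the robust price of anarchy~\cite{Ro}. Kamp and Fish~\cite{KF} show that learning can lead to asymmetric outcomes in particular bargaining games. Our statements quantify over all finite mechanisms.

We borrow several tools. Lemma~\ref{lem:dual} is the linear programming duality for CCE, as in Nadav and Roughgarden~\cite{NR}. Our certificates are a limiting form of the weighted Minty condition of Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ}. Carrying an equilibrium from one profile to another is the idea behind Maskin monotonicity~\cite{Ma}. Making sincere behaviour strictly optimal through an event of small probability follows~\cite{AM,BS}. Section~\ref{sec:many} uses Nash's device of enlarging a bargaining problem to a symmetric one~\cite{Na}.

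\section{Ultimatum Mechanisms}\label{sec:two}

There are $m$ players. The set of alternatives is $[n]$, and $\Delta$ is the set of lotteries over it. A \emph{utility} is a vector $w\in\mathbb{R}^n$, extended linearly to $\Delta$. We write $\one_Q$ for the indicator of $Q\subseteq[n]$. For a profile $u=(u_1,\dots,u_m)$, let $u(x)$ be the payoff vector of the lottery $x$, and let $K(u)=u(\Delta)$.

A payoff vector $V$ is \emph{$\eps$-efficient} if no lottery $x$ has $u_i(x)>V_i+\eps$ for all $i$. This is called $\eps$-closeness to the Pareto frontier in~\cite{BS}. We say \emph{efficient} for $0$-efficient and \emph{dominated} for not efficient, and we apply these words also to lotteries and equilibria.

A \emph{mechanism} is a map $g:S_1\times\dots\times S_m\to\Delta$, where the message sets $S_i$ are always \emph{finite}. It is \emph{anonymous} if the sets $S_i$ coincide and $g$ is invariant under permutations of its arguments. For a distribution $\pi$ over message profiles, $g(\pi)$ is the expected lottery. The gain of player $i$ from ignoring $\pi$ and independently playing a mixed strategy $\sigma_i$ is
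\[
r_i(\sigma_i,\pi)=u_i(g(\sigma_i,\pi_{-i}))-u_i(g(\pi)).
\]
The distribution $\pi$ is a \emph{CCE} if all these gains are nonpositive. A mechanism is \emph{$\eps$-efficient} if all its CCE are $\eps$-efficient at all profiles with values in $[0,1]$. At a profile with values in an interval of length $R$, they are then $R\eps$-efficient.

Apart from Section~\ref{sec:cert}, this section assumes $m=2$, and $j$ denotes the opponent of $i$.

\begin{example}
In the mechanism $\mathcal{AV}_\delta$ of~\cite{BS}, each player lists the alternatives that he approves. Disjoint lists lead to the uniform lottery over their union. Intersecting lists lead to the uniform lottery over the intersection with probability $1-\delta$, and over the union otherwise. Take four alternatives with payoffs $(1,0),(0,1),(0.9,0.7),(0.7,0.9)$, and let $\pi$ be uniform over
\[
(\{1,3\},\{2,3,4\}),\qquad(\{1,3,4\},\{2,4\}),\qquad(\{1,3\},\{2,4\}).
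\]
Up to $O(\delta)$, each player gets $0.75$. A fixed list gives player 1 at most $(0.9+2\cdot0.65)/3<0.74$ if it omits alternative 4, and at most $(0.8+2\cdot 0.7)/3<0.74$ if it includes it. Player 2 is in the same position. So for small $\delta$ the distribution $\pi$ is a CCE, although $(0.8,0.8)$ is feasible.
\end{example}

In the first two profiles of the example, different players concede. A deviator does not know whose turn it is to concede, so he loses by deviating. The slack this creates is enough to support the third, wasteful, profile. We will see that the only cure is to let the same player concede every time.

\subsection{Reservation functions}

\begin{definition}
A \emph{reservation function} is a map $\varphi:\mathbb{R}^n\to\mathbb{R}$ that is nondecreasing in each coordinate and satisfies $\varphi(\alpha w+\beta)=\alpha\varphi(w)+\beta$ for all $\alpha\geq0$ and $\beta\in\mathbb{R}$.
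\end{definition}

Such a function is $1$-Lipschitz in the maximum norm and lies between $\min w$ and $\max w$. Examples are the utility of a fixed fallback lottery, the median entry of $w$, and $(\min w+\max w)/2$.

A utility is \emph{strict} if its $n$ entries are distinct, and a profile is strict if both utilities are. At a strict profile, an efficient $V\in K(u)$ is not even weakly dominated. Indeed, suppose that $V'\in K(u)$ has $V'_i>V_i$ and $V'_j=V_j$. As $j$ has a unique best alternative, $V_j<\max u_j$, and mixing $V'$ with a little of that alternative improves on $V$ for both players. Thus the efficient points of $K(u)$ form a strictly decreasing polygonal curve, possibly a single point. We call it the \emph{frontier}.

A \emph{solution} $F$ assigns a payoff pair $F(u)\in K(u)$ to every strict profile $u$. It is efficient if all its values are, and anonymous if $F_1(u_1,u_2)=F_2(u_2,u_1)$ for all $u$.

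\begin{definition}
The \emph{ultimatum solution} with proposer $i$ and reservation function $\varphi$ assigns to $u$ the payoffs of a lottery that solves
\[
\max\{u_i(x):x\in\Delta,\ u_j(x)\geq\varphi(u_j)\}.
\]
\end{definition}

All maximizers are efficient, so they have the same payoffs.

\begin{definition}
A solution $F$ is \emph{virtually implementable in CCE} if there are mechanisms $g^1,g^2,\dots$ such that, at every strict profile $u$, the set of CCE payoffs of $g^k$ converges to $\{F(u)\}$.
\end{definition}

The convergence need not be uniform in $u$, and $F$ need not be continuous.

\subsection{Characterization of the implementable solutions}

\begin{theorem}\label{thm:main}
Let there be two players and $n\geq3$ alternatives. An efficient solution is virtually implementable in CCE if and only if it is an ultimatum solution. More precisely:
\begin{enumerate}
\item Every ultimatum solution is virtually implemented by mechanisms $g^k$ that are $\frac1k$-efficient and have a pure Nash equilibrium at every profile.
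\item Let $(g^k)$ be mechanisms such that, at each strict profile $u$, all CCE of $g^k$ are $\eps_k(u)$-efficient, where $\eps_k(u)\to0$. Then there is an ultimatum solution $F$ with the following property: for every finite set of strict profiles, the CCE payoffs at these profiles converge to $F$ along some subsequence.
\end{enumerate}
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}. Here is its consequence for fairness.

\begin{corollary}\label{cor:anon}
For two players and $n\geq3$, no anonymous efficient solution is virtually implementable in CCE. Moreover, there is $\eps_0>0$, independent of $n$, such that no anonymous mechanism is $\eps_0$-efficient.
\end{corollary}

\begin{proof}
Suppose that the ultimatum solution with reservation function $\varphi$ is anonymous. Comparing the profiles $(w,-w)$ and $(-w,w)$ gives $\varphi(w)=-\varphi(-w)$ for strict $w$, and so for all $w$. Hence $\varphi(\one_Q)+\varphi(\one_{[n]\setminus Q})=1$ for every $Q$.

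If $\varphi(\one_{\{b,d\}})<1$ for some $b\neq d$, take strict utilities $w,w'$ near $\one_{\{b,d\}}$ whose best alternatives are $b$ and $d$. At both $(w,w')$ and $(w',w)$ the proposer gets his best alternative, contrary to anonymity. Otherwise $\varphi(\one_b)=0$ for every $b$, because $[n]\setminus\{b\}$ contains a pair. Take strict $w,w'$ near $\one_b,\one_d$. In both orders the proposer gets almost $1$ and the responder almost $0$, again contrary to anonymity.

For the second statement we may assume $n=3$, by the following \emph{reduction} from $n$ to $n_0<n$ alternatives. Replace each outcome $b>n_0$ by the uniform lottery over $[n_0]$. Every game induced by the new mechanism is induced by the old one, at a profile with the same set $K(u)$. So anonymity and $\eps$-efficiency are preserved. Now, if there were anonymous $\frac1k$-efficient mechanisms for all $k$, the solution $F$ of Theorem~\ref{thm:main}(2) would be anonymous.
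\end{proof}

\subsection{Certificates and the limit game}\label{sec:cert}

The tools of this subsection apply to any number of players.

\begin{lemma}\label{lem:dual}
Suppose that all CCE of $g$ at $u$ are $\eps$-efficient. Then there are a probability vector $\lambda$, numbers $\mu_i\geq0$ and mixed strategies $\sigma_i$ such that every distribution $\pi$ satisfies
\begin{equation}\label{eq:dual}
\sum_i\mu_i\,r_i(\sigma_i,\pi)\geq\ell(g(\pi))-\eps,\qquad\text{where }\ \ell(x)=\max_{z\in\Delta}\lambda\cdot u(z)-\lambda\cdot u(x).
\end{equation}
If the game has an automorphism that permutes the players in a single cycle, then $\lambda$ and $\mu$ can each be taken with equal coordinates.
\end{lemma}

\begin{proof}
The set of CCE payoffs is convex. It is disjoint from the set of vectors that are not $\eps$-efficient, which is open, convex and closed downwards. A separating hyperplane gives $\lambda$ such that $\ell(g(\pi))\leq\eps$ for every CCE $\pi$. By linear programming duality there are multipliers $y_i(s_i)\geq0$ with
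\[
\ell(g(\pi))-\sum_{i}\sum_{s_i\in S_i}y_i(s_i)\,r_i(s_i,\pi)\leq\eps\quad\text{for all }\pi.
\]
Write $y_i=\mu_i\sigma_i$. For the last statement, note that the valid vectors $\lambda$ form a convex set, and so do the valid multipliers for a given $\lambda$. Average first $\lambda$, and then $y$, over the powers of the automorphism.
\end{proof}

Note that $\ell\geq0$, and that $\ell(x)>0$ when $x$ is dominated.

To avoid carrying error terms we pass to a limit. Fix mechanisms $g^1,g^2,\dots$ and a nonprincipal ultrafilter on $\mathbb{N}$. Below, $\lim$ is the limit along this ultrafilter, so every sequence in a compact set, including $[0,\infty]$, has a limit. In the \emph{limit game}, a strategy is a sequence $\sigma_i=(\sigma_i^k)$ of mixed strategies and a distribution is a sequence $\pi=(\pi^k)$ of distributions. We put
\[
g(\pi)=\lim g^k(\pi^k),\qquad r_i(\sigma_i,\pi)=\lim r_i^k(\sigma_i^k,\pi^k).
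\]
An \emph{exact CCE} is a sequence of CCE, and an \emph{exact Nash equilibrium} is a sequence of mixed Nash equilibria. Both exist at every profile. We assume that all exact CCE at strict profiles are efficient. Then each alternative is of the form $g(\pi)$, as one sees by giving all players a common strict utility with that alternative on top. By mixing, so is each lottery.

\begin{definition}
A \emph{certificate} at $u$ consists of a probability vector $\nu$ of \emph{weights} and a strategy profile $\sigma$ of the limit game such that $\sum_i\nu_i\,r_i(\sigma_i,\pi)\geq0$ for every distribution $\pi$.
\end{definition}

Suppose that all exact CCE at $u$ are efficient and that some lottery is dominated at $u$. Then \emph{a certificate exists}. To see this, apply Lemma~\ref{lem:dual} to each $g^k$ with the least possible error $\eps_k$. Then $\lim\eps_k=0$. Evaluating \eqref{eq:dual} at a distribution with a dominated outcome gives $\lim\sum_i\mu^k_i>0$. Dividing \eqref{eq:dual} by $\sum_i\mu_i^k$ and taking the limit gives the certificate.

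A strategy $\sigma_i$ is \emph{dominant} for $u_i$ if $r_i(\sigma_i,\pi)\geq0$ for all $\pi$. This property does not involve the utilities of the other players.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Part 1.} Let player 1 be the proposer, and fix $\gamma\in(0,1)$. Take a finite $\gamma$-net of $[0,1]^n$ in the maximum norm, and a finite $\gamma$-net of $\Delta$ in the $\ell_1$ norm. For $w$ and $x$ in these nets, the \emph{menu} $M(w,x)$ consists of $x$ and the vertices of the nonempty polytope
\[
Z(w)=\{z\in\Delta:w(z)\leq\varphi(w)\}.
\]
Player 1 names a menu, and player 2 simultaneously names an element of every menu. With probability $1-\gamma$ the outcome is her choice from the named menu. With probability $\gamma$ it is her choice from a uniformly random menu.

Rescale $u$ to $[0,1]$. Call a message of player 2 \emph{sincere} if it picks a $u_2$-best element of every menu. Against each message of player 1, the sincere messages are equally good for her and all others are strictly worse. So every CCE uses only sincere messages. Also, a sincere message and a best response to it form a pure Nash equilibrium.

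Let $V$ be the payoffs of a CCE. If $c=\max_{Z(w)}u_2$, then linear programming duality gives $t\geq0$ with $u_2\leq c+t(w-\varphi(w))$ coordinatewise. Applying $\varphi$ gives $\varphi(u_2)\leq c$. Every menu is therefore worth at least $\varphi(u_2)$ to player 2, and
\begin{equation}\label{eq:resp}
V_2\geq\varphi(u_2).
\end{equation}
Now let $y$ be a lottery with $u_2(y)>\varphi(u_2)+3\gamma$. Choose $w$ within $\gamma$ of $u_2$ and $x$ within $\gamma$ of $y$. Then $u_2(z)\leq\varphi(u_2)+2\gamma<u_2(x)$ on $Z(w)$, so every sincere message picks $x$ from $M(w,x)$. Since player 1 may name this menu,
\begin{equation}\label{eq:prop}
V_1\geq u_1(y)-2\gamma.
\end{equation}
By \eqref{eq:resp} and \eqref{eq:prop} the mechanism is $3\gamma$-efficient. Finally, let $u$ be strict and let $\gamma\to0$. If $\varphi(u_2)<\max u_2$, the lotteries with $u_2>\varphi(u_2)$ are dense among those with $u_2\geq\varphi(u_2)$, so $V$ converges to the ultimatum payoffs. If $\varphi(u_2)=\max u_2$, then \eqref{eq:resp} alone determines $V$. Taking $\gamma=1/(3k)$ proves Part 1.

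\paragraph{Part 2.} We work in the limit game of $(g^k)$. It suffices to find one ultimatum solution that gives the payoffs of all exact CCE at all strict profiles. Indeed, on a finite set of profiles, the largest distance of a CCE payoff of $g^k$ from this solution then has limit $0$ along the ultrafilter, and hence along a subsequence.

Define the \emph{security levels}
\[
\varphi_i(w)=\lim\ \max_{\sigma_i}\min_{s_j}w(g^k(\sigma_i,s_j)).
\]
They are reservation functions, and $\varphi_1(w)=-\varphi_2(-w)$ by the minimax theorem. Player $i$ gets at least $\varphi_i(u_i)$ in every exact CCE, and whenever he uses a dominant strategy. We say that $i$ \emph{can force} $Q\subseteq[n]$ if $\varphi_i(\one_Q)=1$. Comparing $w$ with affine images of indicators gives two facts.
\begin{itemize}
\item[(F1)] If $i$ can force $Q$, then $\varphi_i(w)\geq\min_Qw$ and $\varphi_j(w)\leq\max_Qw$ for all $w$.
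\item[(F2)] If $w$ has a unique best alternative $b$, then $\varphi_i(w)=w(b)$ if and only if $i$ can force $\{b\}$.
\end{itemize}

A \emph{type} is a utility with a unique best alternative, its \emph{top}. A pair of types $u$ is \emph{contested} if the tops differ and some lottery $x$ has $u_i(x)>\varphi_i(u_i)$ for both $i$. This is an open condition. For strict $u$, let $P^i$ be the ultimatum payoffs with proposer $i$ and reservation function $\varphi_j$.

We will show that at a contested profile exactly one player has a dominant strategy, that the other player takes the surplus, and that the roles are the same at all contested profiles.

\begin{lemma}\label{lem:cont}
Let $u$ be strict. If $u$ is not contested, then every exact CCE has payoffs $P^1=P^2$. If $u$ is contested, then $K(u)$ has nonempty interior and $P^i_i>P^j_i\geq\varphi_i(u_i)$ for both $i$.
\end{lemma}

\begin{proof}
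The payoffs $V$ of an exact CCE are at least the security levels, so $P_i^i\geq V_i\geq\varphi_i(u_i)$. Thus $P^j$ is feasible in the problem that defines $P^i$, and $P^i_i\geq P^j_i\geq\varphi_i(u_i)$.

If $P^1\neq P^2$, then $P_i^i>P_i^j$ for both $i$, since the points are efficient. The tops differ, and the midpoint of $P^1$ and $P^2$ shows that $u$ is contested. If $P^1=P^2=P$, then $V\leq P$, so $V=P$. In this case $u$ is not contested: a lottery above both security levels would make both constraints slack at $P$, so $P$ would maximize both utilities.

Finally, if $K(u)$ has empty interior, then $u_2=\alpha u_1+\beta$ with $\alpha\neq0$. For $\alpha>0$ the tops coincide. For $\alpha<0$ we have $\varphi_2(u_2)=\alpha\varphi_1(u_1)+\beta$, so no lottery is above both security levels.
\end{proof}

Call a strategy pair $\tau$ with payoffs $A$ \emph{rigid} if every unilateral deviation that gives the deviator $i$ at least $A_i$ results in the payoffs $A$. The next lemma shows that efficiency at almost zero-sum profiles creates many rigid pairs at other profiles.

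\begin{lemma}\label{lem:rigid}
Let $u$ be strict and contested, and let $T$ lie on the frontier strictly between $P^1$ and $P^2$. There are rigid pairs at $u$ whose payoffs are efficient and arbitrarily close to $T$.
\end{lemma}

\begin{proof}
Let $u(x)=T$ and $w_t=(1-t)u_2-tu_1$. By Lemma~\ref{lem:cont}, the continuous function $w_t(x)-\varphi_2(w_t)$ is positive at $t=0$ and negative at $t=1$. Fix a zero $t\in(0,1)$ and put $w=w_t$. For small $\kappa\in(0,t)$ the profile
\[
a=(-w+\kappa u_1,\ w+\kappa u_1)
\]
is strict. Let $\tau$ be an exact Nash equilibrium at $a$, and let $z=g(\tau)$. Both players get at least their security levels at $a$, so $w(z)\to\varphi_2(w)=w(x)$ as $\kappa\to0$.

Along the frontier of $u$ the function $w$ is continuous and strictly monotone, and $T$ is not an endpoint. So for small $\kappa$ there is a lottery $z'$, efficient at $u$, with $w(z')=w(z)$, and $A=u(z')$ tends to $T$. The points $u(z)$ and $A$ lie on a line of positive slope, so $u(z)\leq A$. If they were different, $z'$ would dominate $z$ at $a$. Hence $u(z)=A$.

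Each $a_i$ has the form $\alpha u_i-\beta u_j$ with $\alpha,\beta>0$. If a deviation of $i$ from $\tau$ leads to $y$, then $a_i(y)\leq a_i(z)$. So $u_i(y)\geq A_i$ implies $u_j(y)\geq A_j$, and then $u(y)=A$ by efficiency.
\end{proof}

\begin{lemma}\label{lem:one}
At a strict contested profile, no certificate has two positive weights, and exactly one player has a dominant strategy.
\end{lemma}

\begin{proof}
Suppose that the certificate $(\nu,\sigma)$ has two positive weights. Applying it to the distributions $(s_i,\sigma_j)$ shows that $\sigma_i$ is a best response to $\sigma_j$. Now apply it to a rigid pair $\tau$ with efficient payoffs $A$. Both gains are nonpositive, so both are zero. By rigidity, $(\tau_1,\sigma_2)$ and $(\sigma_1,\tau_2)$ both have payoffs $A$. The best response property gives $u(g(\sigma))\geq A$, and so $u(g(\sigma))=A$. But Lemma~\ref{lem:rigid} provides more than one such $A$.

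A certificate exists, since $K(u)$ has an interior point. One of its weights is $1$, so that player has a dominant strategy. Dominant strategies for both players would form a certificate with positive weights.
\end{proof}

\begin{lemma}\label{lem:menu}
Let $u$ be strict and contested, and let $\rho$ be a dominant strategy of player 2. As $s_1$ ranges over the strategies of player 1,
\begin{enumerate}
\item the payoffs of $g(s_1,\rho)$ come arbitrarily close to $P^1$;
\item some $g(s_1,\rho)$ is dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau$ is rigid, then $(\tau_1,\rho)$ has the same payoffs as $\tau$. So the first claim follows from Lemma~\ref{lem:rigid}.

Suppose that the second claim fails. For small $\kappa>0$, let $\tau$ be an exact Nash equilibrium at the strict profile
\[
a=(-u_2-2\kappa u_1,\ u_2+\kappa u_1).
\]
Put $A=u(g(\tau))$ and $Y=u(g(\tau_1,\rho))$. As before, $A_2\to\varphi_2(u_2)$ when $\kappa\to0$. Dominance gives $Y_2\geq A_2$, and the equilibrium condition gives $Y_2+\kappa Y_1\leq A_2+\kappa A_1$. Hence $Y_1\leq A_1$ and $Y_2\to\varphi_2(u_2)$. Since $Y$ is efficient, it follows that $P_2^1=\varphi_2(u_2)$ and $Y\to P^1$. Every limit point of $A$ is then at least $P^1$, so $A\to P^1$ as well.

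We have $P_2^1<\max u_2$ by Lemma~\ref{lem:cont}. We also have $P^1_2>\min u_2$. Otherwise (F2), applied to $-u_2$, shows that player 1 can force the worst alternative of player 2. That alternative has payoffs $P^1$, so $\varphi_1(u_1)\geq P^1_1$, contrary to Lemma~\ref{lem:cont}.

The horizontal line through $P^1$ therefore contains an interior point $P^1-(d,0)$ of $K(u)$, with $d>0$. For small $\kappa$ the point $A+(-d,\frac32\kappa d)$ lies in $K(u)$. It improves on $A$ by $\kappa d/2$ for both $a_1$ and $a_2$. This contradicts the efficiency of $\tau$ at $a$.
\end{proof}

\begin{lemma}\label{lem:all}
If $u$ is strict and contested and player 2 has a dominant strategy, then every exact CCE at $u$ has payoffs $P^1$.
\end{lemma}

\begin{proof}
Let $\pi$ be an exact CCE at $u$ with payoffs $V$, so that $V_1\leq P_1^1$. For small $\kappa>0$ the profile $u'=(u_1+\kappa u_2,u_2)$ is strict and contested. Apply Lemma~\ref{lem:dual} to each $g^k$ at $u'$, obtaining $\mu^k$ and $\sigma=(\sigma^k)$. Gains below are measured with $u'$. By Lemma~\ref{lem:one} the resulting certificate has weights $(0,1)$, so $\sigma_2$ is dominant.

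At a distribution $(s_1,\sigma_2)$ the term of player 2 in \eqref{eq:dual} vanishes for every $k$. Choosing $s_1$ from Lemma~\ref{lem:menu}(2), applied at $u'$, we get $\lim\mu_1^k>0$. Therefore \eqref{eq:dual} gives
\begin{equation}\label{eq:lex}
r_1(\sigma_1,\pi')\geq0\quad\text{whenever}\quad r_2^k(\sigma_2^k,\pi'^k)\leq0\ \text{ for all }k.
\end{equation}

Put $U=u(g(\sigma))$ and $X=u(g(\sigma_1,\pi_2))$. Apply \eqref{eq:lex} first to the distributions $(s_1,\sigma_2)$. Together with Lemma~\ref{lem:menu}(1) at $u$, this gives
\[
U_1+\kappa U_2\geq P^1_1+\kappa P_2^1.
\]
Next apply \eqref{eq:lex} to $\pi$, which is allowed because player 2 has the same utility at $u$ and at $u'$. This gives $X_1+\kappa X_2\geq V_1+\kappa V_2$. Since $\pi$ is an exact CCE at $u$, we have $X_1\leq V_1$, and so $X_2\geq V_2$. By dominance $U_2\geq X_2\geq V_2$. As $V$ is efficient, $U_1\leq V_1$. Altogether
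\[
V_1\geq P_1^1-\kappa(\max u_2-\min u_2).
\]
Letting $\kappa\to0$ gives $V_1=P^1_1$, and so $V=P^1$.
\end{proof}

Lemmas~\ref{lem:menu} and~\ref{lem:all} also hold with the players exchanged. It remains to show that the player with a dominant strategy is the same at all strict contested profiles. Consider the bipartite graph whose vertices are the types of player 1 and the types of player 2, and whose edges are the contested pairs.

\begin{lemma}\label{lem:conn}
All edges lie in one connected component, unless $n=3$ and both players can force the same alternative.
\end{lemma}

\begin{proof}
Call a type of a player \emph{live} if he cannot force its top. By (F2), only live types have edges. We use two sources of edges.
\begin{itemize}
\item[(E1)] If $\varphi_i(\one_b)=0$, then the type $\one_b$ of $i$ is adjacent to every live type of $j$ with a top $c\neq b$. The witness is the lottery $(1-\eta)c+\eta b$ for small $\eta>0$. By (F1), this applies whenever $j$ can force a set that omits $b$.
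\item[(E2)] If $i$ cannot force $\{b,c\}$, let $w_{bc}=\one_b+(1-\eta)\one_c$ for small $\eta>0$. This type has top $b$ and values both $b$ and $c$ above $\varphi_i(w_{bc})$. It is adjacent to every live type of $j$ with top $c$.
\end{itemize}

\emph{Claim.} Let $b,c,d$ be distinct. If $i$ can force neither $b$ nor $d$, and $j$ cannot force $c$, then some two types of $i$ with tops $b$ and $d$ have a common neighbour.

Suppose that $i$ can force $\{b,d\}$, or that $j$ can force both $\{c,b\}$ and $\{c,d\}$. Then, by (E1), the type $\one_c$ of $j$ is adjacent to $\one_b$ and $\one_d$. Otherwise $i$ cannot force $\{b,d\}$ and $j$ cannot force, say, $\{c,d\}$. Then the type $w_{cd}$ of $j$ is adjacent to $w_{bd}$ and $w_{db}$, with witness $d$. This proves the claim.

It is enough to connect all live types of one player.

\emph{Case 1: nobody can force a single alternative.} If for every $b$ there is $c\neq b$ such that player 2 cannot force $\{b,c\}$, then by (E2) any two types of player 1 with the same top have a common neighbour. If not, there is $b$ such that player 2 can force every pair containing $b$. Then $\varphi_1(\one_c)=0$ for all $c\neq b$, and by (E1) any two types of player 2 with the same top have a common neighbour. In both situations the claim connects different tops.

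\emph{Case 2: player $j$ can force an alternative $c$.} Take two live types of $j$, with tops $b,d\neq c$. If there is an alternative $e\notin\{b,c,d\}$, then $\one_e$ is a common neighbour by (E1). This covers $b=d$, and it covers $n\geq4$. In the remaining case $n=3$, and the claim, with the players exchanged, connects the two tops unless $i$ can force $c$ too.
\end{proof}

Being contested is an open condition, so a path between strict types can be perturbed into a path of strict types. By Lemma~\ref{lem:one}, the types on such a path alternately have and lack a dominant strategy. So within a component, the strict types with a dominant strategy all belong to one player. Outside the exceptional case of Lemma~\ref{lem:conn}, Lemmas~\ref{lem:cont} and~\ref{lem:all} now finish the proof.

In the exceptional case, let the alternatives be $b,c,d$, with $\varphi_1(w)=\varphi_2(w)=w(c)$. By (E1) there are two components with edges. In one, player 1 has top $b$ and player 2 has top $d$, and in the other the tops are reversed. Suppose that different players have dominant strategies in the two components. After renaming, for both players, the strict types with top $b$ have dominant strategies and those with top $d$ do not.

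List utilities in the order $(b,c,d)$, and let $w=(\frac12,0,1)$. A certificate $(\nu,\sigma)$ at $(w,w)$ exists and has two positive weights. For $\alpha\in(0,1)$ let $a^\alpha=(1,\alpha,0)$, let $\rho^\alpha$ be a dominant strategy of player 2 for $a^\alpha$, and put $x^\alpha=g(\sigma_1,\rho^\alpha)$. The profile $(w,a^\alpha)$ is contested, and the lottery $\alpha b+(1-\alpha)d$ shows that $P^1_1\geq1-\alpha/2$ there. By Lemma~\ref{lem:menu}(1), some $s_1$ has $w(g(s_1,\rho^\alpha))\geq1-\alpha$. Applying the certificate to $(s_1,\rho^\alpha)$ gives
\[
\nu_1w(x^\alpha)+\nu_2\geq1-\alpha.
\]
So $x^\alpha\to d$ as $\alpha\to0$. For any fixed $\beta$, dominance gives $a^\alpha(x^\beta)\leq a^\alpha(x^\alpha)\to0$, so $x^\beta$ puts no weight on $b$. But $a^\beta(x^\beta)\geq\varphi_2(a^\beta)=\beta$. Hence $x^\beta=c$ for every $\beta$, which contradicts $x^\beta\to d$. This completes the proof of Theorem~\ref{thm:main}. \qed

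\section{More than two players}\label{sec:many}

An anonymous mechanism with message set $S$ is \emph{neutral} if for every permutation $\theta$ of the alternatives there is a permutation $\hat\theta$ of $S$ with $g(\hat\theta s_1,\dots,\hat\theta s_m)=\theta g(s_1,\dots,s_m)$. The unweighted approval mechanisms of~\cite{BS} are anonymous and neutral.

\begin{theorem}\label{thm:many}
For every $m\geq2$ there is $\eps_m>0$ such that no anonymous and neutral mechanism for $m$ players and $n\geq m^2+m+1$ alternatives is $\eps_m$-efficient.
\end{theorem}

\begin{remark}
Anonymity cannot be dropped. Let player 1 propose a lottery from a fine symmetric grid, and let each other player submit a list of approved grid points. The proposal is adopted if all approve it, and otherwise the uniform lottery is used. With a small probability, the mechanism instead draws a grid point and a responder at random, and her list decides between that point and the uniform lottery. As in Part 1 of Theorem~\ref{thm:main}, every CCE uses only sincere lists. So each responder gets almost her utility from the uniform lottery or more, and player 1 can secure almost any lottery that all responders clearly prefer to it. This neutral mechanism is $\eps$-efficient when the grid is fine enough and the probability is small enough.
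\end{remark}

Suppose that Theorem~\ref{thm:many} fails for some $m$. The reduction in the proof of Corollary~\ref{cor:anon} preserves neutrality. So there are anonymous, neutral and $\frac1k$-efficient mechanisms $g^k$ with exactly $n=m^2+m+1$ alternatives. In their limit game all exact CCE are efficient at all profiles, strict or not.

Fix a set $C$ of $m+2$ alternatives, and call the other $m^2-1$ alternatives \emph{spare}. A profile $v$ is \emph{admissible} if all utilities lie in $[1-2m,1]$ on $C$ and equal $-5m^2$ on the spare alternatives. Let $\Lambda(v)$ be the set of weight vectors of certificates at $v$. It is nonempty, because spare alternatives are dominated. It is convex, because the certificate inequality is linear in the vectors $\nu_i\sigma_i$. The correspondence $\Lambda$ has a closed graph, because $\nu\in\Lambda(v)$ is equivalent to
\[
\lim\ \max_{\sigma}\min_{\pi}\sum_i\nu_i\,r_i^k(\sigma_i,\pi)\geq0,
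\]
and the expression under the limit is Lipschitz in $(v,\nu)$, uniformly in $k$.

The key step is that the weights can never balance a dispute between one player and all the others.

\begin{lemma}\label{lem:edge}
Let $v$ be admissible, and let $\nu\in\Lambda(v)$ satisfy $\nu_i\geq\frac1{2m}$ for all $i$. Then the following is impossible: the alternatives that maximize $\sum_i\nu_iv_i$ have exactly two payoff vectors, one player strictly prefers one of these vectors, and all other players strictly prefer the other.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $(\nu,\sigma)$ be a certificate. Let $b,c\in C$ be maximizers with different payoffs, in either order. We show that $v(g(\sigma))=v(b)$. Exchanging $b$ and $c$ then gives a contradiction.

Let $E_b$ and $E_c$ be the sets of maximizers with payoffs $v(b)$ and $v(c)$. Put $w_i=\nu_i(v_i-v_i(b))$ and $W=\sum_iw_i$. Then $W\leq0$, with equality exactly on $E_b\cup E_c$.

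We build a symmetric profile $a$ centred at $b$. On $C$ let $a_i=w_i-\frac{W}{2m}$. Label the spare alternatives by the pairs $(e,h)$ with $e\in C\setminus\{b\}$ and $1\leq h\leq m-1$, and let $a_i(e,h)=a_{i+h}(e)$, with indices modulo $m$. On spare alternatives
\[
w_i\leq\frac{-5m^2+2m-1}{2m}<-2m\leq a_i.
\]
Therefore, for every $i$,
\begin{equation}\label{eq:above}
a_i\geq w_i,\quad\text{with equality exactly on }E_b\cup E_c.
\end{equation}
Also $\sum_ia_i\leq0$ everywhere, and $a(b)=0$. Hence, for $\eta>0$, the alternative $b$ is the unique maximizer of the sum of the utilities $a_i^\eta=a_i+\eta\one_b$.

Write $(e,0)=e$, and let $\theta$ fix $b$ and send $(e,h)$ to $(e,h+1)$, modulo $m$. Then $a^\eta_i\circ\theta=a^\eta_{i+1}$. By anonymity and neutrality, each game $g^k$ at $a^\eta$ has an automorphism that rotates the players. The symmetric form of Lemma~\ref{lem:dual} thus gives a certificate at $a^\eta$ with equal weights. Call its strategy profile $\tau^\eta$. Evaluating \eqref{eq:dual} at $\tau^\eta$ itself shows that $g(\tau^\eta)$ maximizes the sum of utilities, so $g(\tau^\eta)=b$.

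For $J\subseteq[m]$, let $G^\eta(J)$ be the outcome when the players in $J$ follow $\sigma$ and the others follow $\tau^\eta$. Let $G$ be a limit point of $G^\eta$ as $\eta\to0$. Then $G(\emptyset)=b$ and $G([m])=g(\sigma)$. The two certificates give, for every $J$,
\begin{align}
\sum_{i\notin J}\bigl[w_i(G(J\cup\{i\}))-w_i(G(J))\bigr]&\geq0,\label{eq:up}\\
\sum_{i\in J}\bigl[a_i(G(J))-a_i(G(J\setminus\{i\}))\bigr]&\leq0.\label{eq:down}
\end{align}

We prove by induction on $|J|$ that $G(J)$ is supported on $E_b$, where all $w_i$ and $a_i$ vanish. Assume this for all sets of size $h-1$. Summing \eqref{eq:up} over these sets gives
\[
\sum_{|J|=h}\ \sum_{i\in J}w_i(G(J))\geq0.
\]
On the other hand, for each $J$ of size $h$, \eqref{eq:above} and \eqref{eq:down} give
\[
\sum_{i\in J}w_i(G(J))\leq\sum_{i\in J}a_i(G(J))\leq0.
\]
So all these inequalities are equalities. By \eqref{eq:above}, $G(J)$ is supported on $E_b\cup E_c$. If $p$ is its mass on $E_c$, then $p\sum_{i\in J}w_i(c)=0$.

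The numbers $w_i(c)$ are nonzero, they sum to zero, and all but one have the same sign. So no proper nonempty subset of them sums to zero, and $p=0$ if $J\neq[m]$. If $J=[m]$, choose $i$ with $w_i(c)<0$. Then \eqref{eq:up} for the set $[m]\setminus\{i\}$ gives $p\,w_i(c)\geq0$, and again $p=0$. Thus $g(\sigma)$ is supported on $E_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Name the alternatives of $C$ as $o,o',d_1,\dots,d_m$. Let $u$ be the admissible profile with
\[
u_i(o)=u_i(o')=0,\qquad u_i(d_i)=1-2m,\qquad u_i(d_h)=1\ \text{ for }h\neq i.
\]
Under weights $\nu$, the weighted sum of utilities at $d_h$ is $1-2m\nu_h$.

We claim that every $\nu\in\Lambda(u)$ has all coordinates strictly above $\frac1{2m}$. By anonymity and neutrality, the convex set $\Lambda(u)$ is invariant under permutations of the players. In particular it contains the uniform vector. Suppose that it contains $\nu$ with $\nu_1\leq\frac1{2m}$. Average $\nu$ over the permutations that fix player 1, and mix the result with the uniform vector. This yields a vector in $\Lambda(u)$ whose first coordinate is $\frac1{2m}$ and whose other coordinates are larger. Its maximizers are $o,o',d_1$, which contradicts Lemma~\ref{lem:edge}.

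For $t\in[0,1]$, let $v^t$ agree with $u$ except that
\[
v^t(o')=\delta\,(t,\ t-1,\dots,t-1).
\]
By the closed graph property, we can fix $\delta\in(0,1)$ so small that, for all $t$, all vectors in $\Lambda(v^t)$ have all coordinates above $\frac1{2m}$. The weighted sum of utilities at $o'$ is $\delta(t-1+\nu_1)$. It is negative for $t=0$ and positive for $t=1$.

Consider the set of $t$ for which some $\nu\in\Lambda(v^t)$ makes this sum nonnegative, and the set of $t$ for which some $\nu\in\Lambda(v^t)$ makes it nonpositive. These sets are closed and nonempty and cover $[0,1]$, so they intersect. By convexity there are $t$ and $\nu\in\Lambda(v^t)$ with $t=1-\nu_1\in(0,1)$. The maximizers are then exactly $o$ and $o'$. Player 1 strictly prefers $o'$ and all others strictly prefer $o$. This contradicts Lemma~\ref{lem:edge}.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Efficiency with respect to alternatives}

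The main theorem of~\cite{BS} uses a weaker notion of efficiency, in which only a pure alternative counts as a Pareto improvement. The impossibilities for mechanisms in Corollary~\ref{cor:anon} and Theorem~\ref{thm:many} hold for this notion too, with half the constants, once $n$ is large enough.

To see this, let $n_0$ be $3$ or $m^2+m+1$, respectively. Identify some of the $n$ alternatives with the lotteries over $[n_0]$ whose probabilities are multiples of $1/q$, and all the rest with the uniform lottery. A mechanism that is $\eps$-efficient in the weaker sense becomes an $(\eps+n_0/q)$-efficient mechanism over $[n_0]$. Anonymity and neutrality are preserved, and $q$ can be taken large.

\subsection{The size of the loss}

The constants $\eps_0$ and $\eps_m$ come from compactness and are not explicit. For two players and neutral mechanisms, the idea of Lemma~\ref{lem:one} gives a bound directly.

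\begin{proposition}
No anonymous and neutral two-player mechanism with $n\geq3$ alternatives is $\frac1{300}$-efficient.
\end{proposition}

\begin{proof}
Suppose that $g$ is such a mechanism, and put $\eps=\frac1{300}$. We may assume $n=3$. Consider the symmetric profiles
\[
u_1=(1,\tfrac56,0),\quad u_2=(\tfrac56,1,0),\qquad\text{and}\qquad a_1=(1,\tfrac23,0),\quad a_2=(0,\tfrac23,1).
\]
At $u$, Lemma~\ref{lem:dual} gives $\mu\geq0$ and $\sigma$ with $\mu(r_1+r_2)\geq\frac{11}{12}g(\pi)_3-\eps$ for all $\pi$. Efficiency at $(\one_3,\one_3)$ provides $\pi$ with $g(\pi)_3\geq1-\eps$, so $2\mu\geq0.91$. Hence $r_1+r_2\geq-2.2\eps$ for all $\pi$. Since $u_1+u_2\leq\frac{11}6$, we may assume by symmetry that $u_2(g(\sigma))\leq\frac{11}{12}$.

By symmetrizing, take a CCE $\pi$ at $a$ with equal payoffs. Its outcome is $(p,1-2p,p)$, and $\eps$-efficiency gives $p\leq3\eps$. Let $x=g(\sigma_1,\pi_2)$. The CCE condition gives $a_1(x)\leq\frac23$. The bound on $r_1+r_2$, applied to $(\sigma_1,\pi_2)$ and to $\pi$, gives
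\[
u_2(x)\leq\tfrac{11}{12}+2.2\eps,\qquad u_1(x)\geq\tfrac{11}6(1-p)-1-2.2\eps\geq\tfrac56-7.7\eps.
\]
Since $u_1=\frac{11}{16}a_1+\frac38u_2$, these three bounds imply $\frac1{32}\leq8.525\eps$, which is false.
\end{proof}

\subsection{Scope and open questions}

Our negative results concern the worst CCE, and so the worst no-regret play. They do not exclude good behaviour of a particular learning algorithm. They also do not apply to the smaller sets of mixed Nash or correlated equilibria, to restricted domains of utilities, or to mechanisms with transfers.

Three questions remain. What is the least loss that an anonymous mechanism can guarantee in all CCE? Can neutrality be removed from Theorem~\ref{thm:many} when $m\geq3$? And which efficient solutions are virtually implementable in CCE for three or more players?

\begin{thebibliography}{99}
\bibitem{AM} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica} 60, 1992.
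\bibitem{AS} D.~Abreu and A.~Sen. Virtual implementation in Nash equilibrium. \emph{Econometrica} 59, 1991.
\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm and B.~H.~Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
\bibitem{BS} Y.~Babichenko and L.~J.~Schulman. Pareto efficient Nash implementation via approval voting. arXiv:1502.05238, 2015.
\bibitem{BCS} S.~Banerjee, Y.-C.~Chen and Y.~Sun. Correlated equilibrium implementation: navigating toward social optima with learning dynamics. arXiv:2506.03528, 2025.
\bibitem{HS} L.~Hurwicz and D.~Schmeidler. Construction of outcome functions guaranteeing existence and Pareto optimality of Nash equilibria. \emph{Econometrica} 46, 1978.
\bibitem{KF} S.~Kamp and B.~Fish. Equal merit does not imply equality: discrimination at equilibrium in a hiring market with symmetric agents. arXiv:2412.15162, 2024.
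\bibitem{LNS} J.-F.~Laslier, M.~N\'u\~nez and M.~R.~Sanver. A solution to the two-person implementation problem. \emph{Journal of Economic Theory} 194, 2021.
\bibitem{Ma} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66, 1999.
\bibitem{MV} H.~Moulin and J.-P.~Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7, 1978.
\bibitem{NR} U.~Nadav and T.~Roughgarden. The limits of smoothness: a primal-dual framework for price of anarchy bounds. \emph{Proceedings of WINE}, 2010.
\bibitem{Na} J.~Nash. The bargaining problem. \emph{Econometrica} 18, 1950.
\bibitem{NL} M.~N\'u\~nez and J.-F.~Laslier. Bargaining through approval. \emph{Journal of Mathematical Economics} 60, 2015.
\bibitem{Ro} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM} 62, 2015.
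\bibitem{Va} H.~Vartiainen. Nash implementation and the bargaining problem. \emph{Social Choice and Welfare} 29, 2007.
\end{thebibliography}

\end{document}
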